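# A Note on Guaranteed Recovery of Vectors with Matrix Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Compressive Sensing for vectors whose $N$ entries are $d\times d$ matrices and which are measured through $m$ scalar linear combinations. We construct a zero-one measurement matrix with $m\le s\exp(C(\log\log N)^3)$ rows for which $\ell_1$-minimization obeys the $\ell_2/\ell_1$ error estimate of order $s$, the Euclidean norm being replaced by the noncommutative row-plus-column norm. The same matrix works for every $d$ and every unitarily invariant norm on the entries. This extends the Kashin–Garnaev–Gluskin theorem to matrix coefficients, up to a factor $N^{o(1)}$. The restricted isometry property alone cannot give such a result. For the nuclear norm, in the worst case over $d$ and over the measurement matrix, the restricted isometry order required is proportional to $s^{3/2}$ for exact recovery and to $s^2$ for the error estimate.

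&nbsp;

This note asks how much of Compressive Sensing survives when the entries of the signal do not commute. Let $M_d$ be the space of complex $d\times d$ matrices, equipped with a unitarily invariant norm $\|\cdot\|_E$. A scalar $m\times N$ matrix $A$ acts on $\mathbf x=(x_1,\dots,x_N)\in M_d^N$ by $(A\mathbf x)_i=\sum_jA_{ij}x_j$. Put $\|\mathbf x\|_{p,E}:=(\sum_j\|x_j\|_E^p)^{1/p}$. Given $\mathbf y$ with $\|A\mathbf x-\mathbf y\|_{1,E}\le\eta$, we try to recover $\mathbf x$ by solving

$$(\mathrm P_E)\qquad \underset{\mathbf z\in M_d^N}{\text{minimize}}\ \|\mathbf z\|_{1,E}\qquad\text{subject to }\|A\mathbf z-\mathbf y\|_{1,E}\le\eta .$$

A vector is $s$-sparse if at most $s$ of its entries are nonzero matrices. The distance from $\mathbf x$ to the $s$-sparse vectors in the norm $\|\cdot\|_{1,E}$ is denoted by $\sigma_s(\mathbf x)_E$.

For $d=1$ and $\eta=0$, the theory rests on the restricted isometry constant $\delta_k$, the least $\delta$ such that $|\,\|A\mathbf z\|_2^2-\|\mathbf z\|_2^2|\le\delta\|\mathbf z\|_2^2$ for all $k$-sparse $\mathbf z\in\mathbb C^N$. Foucart [11] proved that $\delta_{2s}<3/(4+\sqrt6)$ guarantees $s$-sparse recovery, and he pointed out that arguments of this kind apply to real and complex scalars alike. Cai and Zhang [4] reached the threshold $1/\sqrt2$, which is optimal by [8]. For a real matrix $A$, recovery of real vectors implies recovery of complex vectors [12] and of vectors with entries in a Euclidean space [20]. For entries in a general Banach space, the reduction to the scalar case in [1] squares the sparsity level. The other basic scalar fact is the theorem of Kashin [18] and of Garnaev and Gluskin [13]. In the form given in [19], it says that $m\asymp s\log(eN/s)$ measurements suffice for a Euclidean error of order $\sigma_s(\mathbf x)/\sqrt s$. Its known analogs for Schatten classes, see [5], allow arbitrary linear functionals of the matrix entries, chosen anew for each $d$.

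To state this theorem for matrix entries and a scalar matrix $A$, we need a substitute for the Euclidean norm. Set

$$c(\mathbf x):=\Big(\sum_jx_j^*x_j\Big)^{1/2},\qquad r(\mathbf x):=\Big(\sum_jx_jx_j^*\Big)^{1/2},\qquad \|\mathbf x\|_{+,E}:=\inf_{\mathbf x=\mathbf a+\mathbf b}\big(\|c(\mathbf a)\|_E+\|r(\mathbf b)\|_E\big).$$

We omit the subscript $E$ in the main case, that of the nuclear norm. By the noncommutative Khintchine inequality [21], $\|\mathbf x\|_+$ is equivalent to the average nuclear norm of $\sum_j\pm x_j$. It dominates the $\ell_2$-sum of the nuclear norms of the $x_j$, and it can be $\sqrt d$ times larger. Pisier [23] showed that $\ell_1^N$ has subspaces of dimension about $\sqrt N$ that are uniformly Euclidean in this row-plus-column sense for all $d$. Compressive Sensing calls for the opposite regime, that of subspaces of small codimension. Our main result treats this regime. Throughout, $C$ denotes absolute constants that may change from line to line.

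**Theorem 1.** *For all $N\ge16$ and $1\le s\le N$, one can construct in time polynomial in $N$ a matrix $A\in\{0,1\}^{m\times N}$ with*

$$m\le s\,\exp\big(C(\log\log N)^3\big)$$

*that has the following property. For every $d$, every unitarily invariant norm $E$, every $\mathbf x\in M_d^N$, and every $\mathbf y$ with $\|A\mathbf x-\mathbf y\|_{1,E}\le\eta$, each minimizer $\widehat{\mathbf x}$ of $(\mathrm P_E)$ satisfies*

$$(1)\qquad \max\big\{\|\mathbf x-\widehat{\mathbf x}\|_{+,E},\ \|\mathbf x-\widehat{\mathbf x}\|_{2,E}\big\}\le\frac{\sigma_s(\mathbf x)_E+\eta}{\sqrt s}.$$

Since $m\ge s$ is necessary already for $d=1$, the number of rows is optimal up to a factor $N^{o(1)}$. The bound on $\|\cdot\|_{2,E}$, and with it the exact recovery of sparse vectors, comes from an adaptation of the scalar arguments in [14] and [2]. The new content is the bound on $\|\cdot\|_{+,E}$.

This bound is informative even for signals with no small entry. Suppose that the $x_j$ are partial isometries with $\sum_jx_j^*x_j\le s_0I$ and $\sum_jx_jx_j^*\le s_0I$. This allows $N$ matrices of rank about $s_0d/N$ each. By the duality recalled below, $\|\mathbf x\|_1\le\sqrt{s_0}\,\|\mathbf x\|_+$. With $\eta=0$, the estimate (1) thus separates these $N$ low-rank matrices from $m$ mixtures with relative error $\sqrt{s_0/s}$ in the norm $\|\cdot\|_+$.

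The next theorem determines what the restricted isometry property can guarantee for the nuclear norm. In particular, no bound on $\delta_{2s}$ by a positive constant guarantees recovery for all $s$.

**Theorem 2.** *Let $E$ be the nuclear norm and let $\eta=0$.*

*1) Suppose that $A\in\mathbb C^{m\times N}$ has $\delta_{2k}\le1/2$. If $k>16s^{3/2}$, then for every $d$ each $s$-sparse $\mathbf x\in M_d^N$ is the unique minimizer of $(\mathrm P_E)$ with $\mathbf y=A\mathbf x$. If $k\ge1024s^2$, then (1) holds for every $d$ and every $\mathbf x$.*

*2) For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $s$, there exist*

- *a real matrix with $\delta_{\lfloor cs^{3/2}\rfloor}\le\delta$ for which some $s$-sparse vector, with $d\le\sqrt s$, is not a minimizer;*
- *a real matrix with $\delta_{\lfloor cs^2\rfloor}\le\delta$ for which (1) fails for some vector, with $d\le s$.*

Theorem 1 also has a purely algebraic consequence. For $d=1$, it reduces to the uniqueness of sparse solutions.

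**Corollary 3.** *Let $A$ be the matrix of Theorem 1. If $\mathbf x,\mathbf x'\in M_d^N$ satisfy $A\mathbf x=A\mathbf x'$, then there are orthogonal projections $P,Q$ of corank at most $s^{-1}\sum_j\operatorname{rank}(x_j-x_j')$ such that $Px_jQ=Px'_jQ$ for every $j$.*

We prove Theorem 1 by duality. For vectors whose entries are matrices of a common, possibly rectangular, size, put

$$\langle\mathbf v,\mathbf z\rangle:=\sum_j\operatorname{tr}(v_jz_j^*),\quad \|\mathbf z\|_F^2:=\langle\mathbf z,\mathbf z\rangle,\quad \|\mathbf z\|_\infty:=\max_j\|z_j\|,\quad \|\mathbf z\|_\cap:=\max\{\|c(\mathbf z)\|,\|r(\mathbf z)\|\},$$

where $\|\cdot\|$ is the operator norm. The eigenvalues of $c(\mathbf z)$ and $r(\mathbf z)$ are the singular values of the block column and of the block row formed by the $z_j$. Hence, if $E'$ is the norm dual to $E$, the norm dual to $\|\cdot\|_{+,E}$ is $\max\{\|c(\cdot)\|_{E'},\|r(\cdot)\|_{E'}\}$. In particular, $\|\cdot\|_\cap$ is dual to $\|\cdot\|_+$. We call a vector Hermitian if all its entries are, and we write $P\mathbf zQ$ for $(Pz_jQ)_j$.

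Let $\widetilde A$ be the matrix $A$ with the $N\times N$ identity appended below it. We call $\mathbf z$ *$\theta$-flat* if $\mathbf z=\widetilde A^{\top}\mathbf w$ for some $\mathbf w$ with $\|\mathbf w\|_\infty\le\theta$. The $\theta$-flat vectors of a given size form a compact convex set. Flatness is preserved by taking adjoints and by multiplying by a contraction on either side.

Two propositions lead to Theorem 1. The first gives flatness up to an error that is small on average over the directions of $\mathbb C^d$. The second removes the error, at a cost that does not depend on $d$.

**Proposition 4.** *Let $N=2^n$ with $n\ge4$, let $1\le k\le N$, and set $\theta:=(n+2)/\sqrt k$ and $\varepsilon:=n^{-8}$. One can construct in time polynomial in $N$ a zero-one matrix $A$ with $N$ columns and at most $k\exp(C\log^3n)$ rows such that:*

*1) for every $d$, each Hermitian $\mathbf z\in M_d^N$ with $\|\mathbf z\|_\cap\le1$ is the sum of a $\theta$-flat vector and a vector $\mathbf e$ with $\|\mathbf e\|_F\le\varepsilon\sqrt d$;*

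*2) for every normed space $Y$, each $\mathbf z\in Y^N$ with $\sum_j\|z_j\|_Y^2\le1$ can be written as $\widetilde A^{\top}\mathbf w+\mathbf e$ with $\max_i\|w_i\|_Y\le\theta$ and $\sum_j\|e_j\|_Y^2\le\varepsilon^2$.*

**Proposition 5.** *With the same parameters, let $A$ be a real matrix with Property 1) of Proposition 4. Then every vector $\mathbf z$ of $N$ rectangular matrices with $\|\mathbf z\|_\cap\le1$ is $\omega$-flat, where $\omega:=n^8/\sqrt k$.*

*Proof of Theorem 1.* Let $n\ge4$ be the least integer with $2^n\ge1024n^{16}N$, so that $n\le C\log N$. Set $k:=1024n^{16}s\le2^n$ and take the matrix $A$ of Proposition 4. Its number of rows is as announced, and $8\omega=1/(4\sqrt s)$. We claim that every vector $\mathbf v$ with entries in $M_d$ satisfies

$$(2)\qquad \max\big\{\|\mathbf v\|_{+,E},\|\mathbf v\|_{2,E}\big\}\le8\omega\,\|\widetilde A\mathbf v\|_{1,E}=\frac{\|\mathbf v\|_{1,E}+\|A\mathbf v\|_{1,E}}{4\sqrt s}.$$

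Property 2), applied with $Y=(M_d,E')$ to a norming functional of $\mathbf v$, gives $\|\mathbf v\|_{2,E}\le\theta\|\widetilde A\mathbf v\|_{1,E}+\varepsilon\|\mathbf v\|_{2,E}$. This proves (2) for the norm $\|\cdot\|_{2,E}$.

For the other norm, take $\mathbf z$ with $\|c(\mathbf z)\|_{E'}\le1$ and $\|r(\mathbf z)\|_{E'}\le1$. For $a\in\mathbb Z$, let $P_a$ and $Q_a$ be the spectral projections of $r(\mathbf z)$ and $c(\mathbf z)$ for the interval $(2^{a-1},2^a]$. Write $Q_{\le a}:=\sum_{b\le a}Q_b$ and $P_{<a}:=\sum_{b<a}P_b$. Then

$$(3)\qquad \mathbf z=\sum_aP_a\mathbf zQ_{\le a}+\sum_aP_{<a}\mathbf zQ_a,$$

and both terms of index $a$ have $\|\cdot\|_\cap$-norm at most $2^a$. By Proposition 5, $P_a\mathbf zQ_{\le a}=\widetilde A^\top\mathbf w^a$ with $\|\mathbf w^a\|_\infty\le2^a\omega$. After multiplying by $P_a$, we may assume that the entries of $\mathbf w^a$ have rank at most $d_a:=\operatorname{rank}P_a$.

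By Ky Fan's inequality, the singular values of each entry of $\sum_a\mathbf w^a$ are weakly majorized by the sequence
$$\mu_i:=\omega\sum_{a:\,d_a\ge i}2^a,\qquad 1\le i\le d.$$
If $a$ is the largest index with $d_a\ge i$, then $\mu_i\le2^{a+1}\omega$, while the $i$-th largest eigenvalue of $r(\mathbf z)$ exceeds $2^{a-1}$. Each entry of $\sum_a\mathbf w^a$ therefore has $E'$-norm at most $4\omega\|r(\mathbf z)\|_{E'}\le4\omega$. The second sum in (3) is treated in the same way. Thus $\mathbf z=\widetilde A^\top\mathbf w$ with $\max_i\|w_i\|_{E'}\le8\omega$, and $|\langle\mathbf v,\mathbf z\rangle|\le8\omega\|\widetilde A\mathbf v\|_{1,E}$. This proves (2).

We now keep only the first $N$ columns of $A$, which preserves (2). Let $\mathbf v:=\mathbf x-\widehat{\mathbf x}$ and $M:=\|\mathbf v\|_{1,E}+\|A\mathbf v\|_{1,E}$, and let $S$ index $s$ entries of $\mathbf x$ of largest norm. Feasibility and minimality of $\widehat{\mathbf x}$ give
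$$\|A\mathbf v\|_{1,E}\le2\eta,\qquad \|\mathbf v_{\overline S}\|_{1,E}\le\|\mathbf v_S\|_{1,E}+2\sigma_s(\mathbf x)_E.$$
By (2), $\|\mathbf v_S\|_{1,E}\le\sqrt s\,\|\mathbf v\|_{2,E}\le M/4$. Hence $M\le M/2+2\sigma_s(\mathbf x)_E+2\eta$, that is, $M\le4(\sigma_s(\mathbf x)_E+\eta)$. Substituting in (2) gives (1). □

*Proof of Corollary 3.* Let $\mathbf v:=\mathbf x-\mathbf x'$, which we assume nonzero. Let $v_0=\sum_j\gamma_jv_j$ have the largest rank $\ell$ among scalar combinations of the $v_j$. Each $v_j$ maps $\ker v_0$ into the range of $v_0$, since otherwise $v_0+tv_j$ would have larger rank for small $t\ne0$. The projections $P$ onto $\ker v_0^*$ and $Q$ onto $\ker v_0$ thus satisfy $P\mathbf vQ=0$, and they have corank $\ell$.

We bound $\ell$ by operator scaling, cf. [16]. Compress the $v_j$ to $\ell\times\ell$ matrices so that $v_0$ becomes invertible. Let $\mathbf v'$ have the least Frobenius norm in the closure of $\{g\mathbf vh:g,h\in SL_\ell(\mathbb C)\}$. Then $A\mathbf v'=0$ and $\operatorname{rank}v_j'\le\operatorname{rank}v_j$. Moreover $\mathbf v'\ne0$, since $\det\sum_j\gamma_jv_j'=\det v_0$. Differentiating along $e^{tH}$, with $H$ Hermitian and traceless, shows that $r(\mathbf v')$ and $c(\mathbf v')$ are multiples of $I$. After rescaling, both equal $I$. Applying (1) to $\mathbf v'$, for which the minimizer is $0$, we obtain

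$$\ell=\|\mathbf v'\|_F^2\le\|\mathbf v'\|_+\le\frac{\|\mathbf v'\|_1}{\sqrt s}\le\Big(\frac{\ell}{s}\sum_j\operatorname{rank}v_j\Big)^{1/2}.\qquad\square$$

The matrix of Proposition 4 has the architecture introduced in [14] and derandomized in [2]. For each order of magnitude, the indices are hashed into cells, and an incoherent matrix is applied inside each cell. With matrix entries, a cell can be overloaded in some directions of $\mathbb C^d$ and not in others. The next lemma deals with this. It is a reformulation of the existence of randomness extractors secure against quantum side information [9]. Such extractors have been related to operator spaces in [3] and to matrix samplers in [6].

**Lemma 6.** *Let $N=2^n$ with $n\ge4$ and let $1\le t\le N$. One can construct, in time polynomial in $N$, partitions $\mathcal P_1,\dots,\mathcal P_D$ of $\{1,\dots,N\}$ into at most $B$ cells each, with $D\le\exp(C\log^3n)$ and $t/n^C\le B\le t$, that have the following property. If $p_1,\dots,p_N\in M_d$ satisfy $0\le p_j\le I/t$ and $\sum_jp_j\le I$, then there are orthogonal projections $Q_T$, indexed by the cells, such that*

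$$Q_T\Big(\sum_{j\in T}p_j\Big)Q_T\le\frac2B\,I\qquad\text{and}\qquad\frac1D\sum_{h=1}^D\sum_{T\in\mathcal P_h}\sum_{j\in T}\operatorname{tr}\big((I-Q_T)p_j\big)\le4n^{-20}d.$$

*Proof.* We use [9, Corollary 5.4] with error $n^{-20}$. For each $1\le b\le n$, it provides explicit maps $f_1,\dots,f_D:\{0,1\}^n\to\{0,1\}^b$, with $D\le\exp(C\log^3n)$, that have the following property for an absolute constant $C_0$. Let $(\rho_j)_{j\in\{0,1\}^n}$ be positive semidefinite matrices of any common size with $\sum_j\operatorname{tr}\rho_j=1$. Suppose that $\rho_j\le2^{-b}n^{-C_0}\sigma$ for all $j$ and some positive semidefinite $\sigma$ of trace one. Then

$$\frac1D\sum_{h=1}^D\sum_{y\in\{0,1\}^b}\operatorname{tr}\Big|\sum_{j:\,f_h(j)=y}\rho_j-2^{-b}\sum_j\rho_j\Big|\le2n^{-20}.$$

If $t<4n^{C_0}$, take $D=B=1$ and $Q_T=I$. Otherwise, let $B=2^b$ be the largest power of two not exceeding $t/(2n^{C_0})$, and let $\mathcal P_h$ consist of the fibers of $f_h$. The matrices $p_j':=p_j+(I-\sum_ip_i)/N$ sum to $I$ and satisfy $p_j\le p'_j\le2I/t$. Put $M_T:=\sum_{j\in T}p_j'$. The choice $\rho_j=p_j'/d$ and $\sigma=I/d$ gives

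$$\frac1D\sum_h\sum_{T\in\mathcal P_h}\operatorname{tr}|M_T-I/B|\le2n^{-20}d.$$

Let $Q_T$ be the spectral projection of $M_T$ for $[0,2/B]$. An eigenvalue $\lambda>2/B$ satisfies $\lambda\le2(\lambda-1/B)$, so $\operatorname{tr}((I-Q_T)M_T)\le2\operatorname{tr}|M_T-I/B|$. Both assertions follow from $\sum_{j\in T}p_j\le M_T$. □

*Proof of Proposition 4.* We use the scales $t=1,2,4,\dots$ not exceeding $k$, of which there are at most $n+1$. For each scale, take the partitions of Lemma 6 and a prime $q$ with

$$\frac{n\sqrt{8tk}}{B}\le q\le\frac{2n\sqrt{8tk}}B.$$

Such a prime exists because $B\le t\le k$. Following [10], attach to the index $j$ the polynomial $\pi_j\in\mathbb F_q[X]$ whose coefficients are the $n$ binary digits of $j-1$. Two of these polynomials agree at fewer than $n$ points. The rows of $A$ are the indicators of the sets

$$(4)\qquad\{j\in T:\pi_j(a)=b\},\qquad 1\le h\le D,\quad T\in\mathcal P_h,\quad a,b\in\mathbb F_q,$$

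over all scales, with repetitions kept. One scale contributes at most $DBq^2\le32Dn^2kt/B\le k\exp(C\log^3n)$ rows, which gives the announced total.

Let $\mathbf z$ be Hermitian with $\sum_jz_j^2\le I$. Let $z_j^t$ be the spectral part of $z_j$ corresponding to the eigenvalues $\lambda$ with $1/(2t)<\lambda^2\le1/t$. The remainder $\mathbf z-\sum_t\mathbf z^t$ has $\|\cdot\|_\infty$-norm at most $1/\sqrt k$.

Fix a scale $t$ and apply Lemma 6 to $p_j:=(z_j^t)^2$. For $j\in T\in\mathcal P_h$, set $y_j^h:=Q_Tz_j^tQ_T$. The decomposition
$$z_j^t-y_j^h=(I-Q_T)z_j^t+Q_Tz_j^t(I-Q_T)$$
is orthogonal, so $\|z_j^t-y_j^h\|_F^2\le2\operatorname{tr}((I-Q_T)p_j)$. By convexity,

$$(5)\qquad\Big\|\mathbf z^t-\frac1D\sum_h\mathbf y^h\Big\|_F^2\le8n^{-20}d.$$

We also have $\pm z_j^t\le\sqrt{2t}\,p_j$. Consequently, for real coefficients $\gamma_j$ and $T\in\mathcal P_h$,

$$(6)\qquad\Big\|\sum_{j\in T}\gamma_jy_j^h\Big\|\le\frac{\sqrt{8t}}B\max_j|\gamma_j|\le\frac{q}{n\sqrt k}\max_j|\gamma_j|.$$

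Give the row (4) the matrix coefficient $(Dq)^{-1}\sum_{j\in T,\ \pi_j(a)=b}y_j^h$. By (6), its norm is at most $1/\sqrt k$. The resulting combination of the rows of scale $t$ is $D^{-1}\sum_h\mathbf u^h$, where, for $i\in T\in\mathcal P_h$,

$$u_i^h=y_i^h+\sum_{j\in T\setminus\{i\}}\frac{\operatorname{card}\{a:\pi_i(a)=\pi_j(a)\}}q\,y_j^h .$$

The coefficients in the last sum are at most $n/q$, so (6) gives $\|\mathbf u^h-\mathbf y^h\|_\infty\le1/\sqrt k$.

Summing over the scales, we have written $\mathbf z$ as the sum of three vectors. The first is a combination of the rows of $A$ with coefficients of norm at most $1/\sqrt k$. The second has $\|\cdot\|_\infty$-norm at most $(n+2)/\sqrt k$. By (5), the third has Frobenius norm at most $(n+1)\sqrt8\,n^{-10}\sqrt d\le\varepsilon\sqrt d$. This is Property 1).

For Property 2), let $z_j^t:=z_j$ if $1/(2t)<\|z_j\|_Y^2\le1/t$, and $z_j^t:=0$ otherwise. Apply Lemma 6 with $d=1$ to $p_j:=\|z_j^t\|_Y^2$, so that $Q_T\in\{0,1\}$, and set $y_j^h:=Q_Tz_j^t$. Then (5) holds with $d=1$ in the norm of $\ell_2^N(Y)$, and (6) follows from $\|z_j^t\|_Y\le\sqrt{2t}\,p_j$. The rest of the argument is unchanged. □

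*Proof of Proposition 5.* We first extend Property 1) to rectangular matrices, with an error governed by the smaller dimension. We then make the error small against any prescribed density matrix. A minimax argument and an iteration finish the proof.

Our first claim is that every vector $\mathbf z$ of $p\times q$ matrices with $\|\mathbf z\|_\cap\le1$ can be written as

$$(7)\qquad\mathbf z=\mathbf u+\mathbf e,\qquad\mathbf u\text{ is }(\theta/\sqrt\varepsilon)\text{-flat},\qquad\|\mathbf e\|_F^2\le12\,\varepsilon\min\{p,q\}.$$

Taking adjoints if needed, assume that $q\le p$. Let $G$ be a random $q\times p$ matrix with independent entries, uniform on $\{\pm1,\pm i\}/\sqrt q$. Then $G^*G=I+Z$, where $Z$ has zero diagonal. The off-diagonal entries of $Z$ are centered and pairwise orthogonal in $L_2$, with $\mathbb E|Z_{ab}|^2=1/q$. Consider the $q\times q$ matrices $X:=r(G\mathbf z)^2$ and $X':=c(G\mathbf z)^2$.

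The matrix $R:=r(\mathbf z)^2$ satisfies $R\le I$ and $\operatorname{tr}R=\operatorname{tr}c(\mathbf z)^2\le q$. Hence

$$\mathbb E\operatorname{tr}X^2=\operatorname{tr}R^2+\mathbb E\operatorname{tr}(ZRZR)\le\operatorname{tr}R^2+\frac{(\operatorname{tr}R)^2}q\le2q.$$

Next, $X'=\Psi(I+Z)$, where $\Psi:M_p\to M_q$ is given by $\Psi(M):=\sum_jz_j^*Mz_j$. This map is a contraction for the Frobenius norms, since
$$|\langle\Psi(M),M'\rangle|=|\langle M\mathbf z,\mathbf zM'\rangle|\le\|M\|_F\|M'\|_F.$$
Its rank is at most $q^2$, so the matrix units $E_{ab}$ satisfy $\sum_{a,b}\|\Psi(E_{ab})\|_F^2\le q^2$. Therefore

$$\mathbb E\operatorname{tr}X'^2=\|\Psi(I)\|_F^2+\frac1q\sum_{a\ne b}\|\Psi(E_{ab})\|_F^2\le2q.$$

Let $P$ and $P'$ be the spectral projections of $X$ and $X'$ for $[0,1/\varepsilon]$, and set $\mathbf y:=PG\mathbf zP'$. Then $\|\mathbf y\|_\cap\le1/\sqrt\varepsilon$, and

$$\mathbb E\|G\mathbf z-\mathbf y\|_F^2\le\mathbb E\big[\operatorname{tr}((I-P)X)+\operatorname{tr}((I-P')X')\big]\le\varepsilon\,\mathbb E\big[\operatorname{tr}X^2+\operatorname{tr}X'^2\big]\le4\varepsilon q.$$

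Apply Property 1) to the Hermitian vector with entries $\sqrt\varepsilon\begin{pmatrix}0&y_j\\y_j^*&0\end{pmatrix}$ and keep the upper right corners. This shows that $\mathbf y$ is within Frobenius distance $\sqrt{2\varepsilon q}$ of a $(\theta/\sqrt\varepsilon)$-flat vector. Thus, for each of the finitely many values of $G$, we can write $G\mathbf z=\widetilde A^\top\mathbf w_G+\mathbf e_G$, where

$$\|\mathbf w_G\|_\infty\le\theta/\sqrt\varepsilon\qquad\text{and}\qquad\mathbb E\|\mathbf e_G\|_F^2\le(2+\sqrt2)^2\varepsilon q\le12\varepsilon q.$$

Multiplying by $G^*$ and averaging gives $\mathbf z=\widetilde A^\top\,\mathbb E[G^*\mathbf w_G]+\mathbb E[G^*\mathbf e_G]$. Since $\mathbb E\|G\xi\|_2\le\|\xi\|_2$ for $\xi\in\mathbb C^p$, we have $\|\mathbb E[G^*\mathbf w_G]\|_\infty\le\theta/\sqrt\varepsilon$. Moreover, every vector $\mathbf a$ satisfies
$$|\langle\mathbb E[G^*\mathbf e_G],\mathbf a\rangle|=|\mathbb E\langle\mathbf e_G,G\mathbf a\rangle|\le(\mathbb E\|\mathbf e_G\|_F^2)^{1/2}\|\mathbf a\|_F.$$
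This proves (7).

Now let $\mathbf z\in M_d^N$ be Hermitian with $\sum_jz_j^2\le I$. Our second claim is that, for every positive semidefinite $\rho$ of trace one, there is a Hermitian $(\omega/2)$-flat vector $\mathbf u$ with

$$(8)\qquad\operatorname{tr}\Big(\rho\sum_j(z_j-u_j)^2\Big)\le\frac14 .$$

The map $\Phi(M):=\sum_jz_jMz_j$ preserves positivity and does not increase the trace of a positive matrix. The positive definite matrix $\alpha:=\sum_{i\ge0}2^{-i}\Phi^i(\rho+I/d)$ therefore satisfies

$$\alpha\ge\rho,\qquad\operatorname{tr}\alpha\le4,\qquad\Phi(\alpha)\le2\alpha .$$

For $a\in\mathbb Z$, let $P_a$ be the spectral projection of $\alpha$ for $[4^a,4^{a+1})$, and let $d_a$ be its rank. Then $\sum_aP_a=I$ and $\sum_a4^ad_a\le4$. The inequality $\Phi(\alpha)\le2\alpha$ makes $\mathbf z$ almost banded with respect to these projections. Indeed, for $a>b$,

$$\sum_jP_bz_jP_az_jP_b=P_b\Phi(P_a)P_b\le4^{-a}P_b\Phi(\alpha)P_b\le8\cdot4^{b-a}I,$$

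so that $\|P_a\mathbf zP_b\|_\infty\le3\cdot2^{-|a-b|}$ for all $a,b$. Blocks with a common value of $a-b$ occupy mutually orthogonal rows and mutually orthogonal columns. The operator norm of their sum is thus the largest of their norms. It follows that $\sum_{|a-b|>n}P_a\mathbf zP_b$ has $\|\cdot\|_\infty$-norm at most $6\cdot2^{-n}\le6/\sqrt k$. In particular, it is $(6/\sqrt k)$-flat.

For $|a-b|\le n$, regard $P_a\mathbf zP_b$ as a vector of $d_a\times d_b$ matrices and use (7) to write it as $\widetilde A^\top\mathbf w^{ab}+\mathbf e^{ab}$. Both $\mathbf w^{ab}$ and $\mathbf e^{ab}$ are supported in the block $(a,b)$. Put $\mathbf e:=\sum_{|a-b|\le n}\mathbf e^{ab}$. Grouping the $\mathbf w^{ab}$ according to $a-b$, we find that $\mathbf u:=\mathbf z-\mathbf e$ is flat with parameter

$$\frac{(2n+1)\theta}{\sqrt\varepsilon}+\frac6{\sqrt k}=\frac{(2n+1)(n+2)n^4+6}{\sqrt k}\le\frac\omega2 .$$

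Replace $\mathbf u$ and $\mathbf e$ by their Hermitian parts. This preserves the flatness of $\mathbf u$, the band structure of $\mathbf e$, and the bounds $\|P_a\mathbf eP_b\|_F^2\le12\varepsilon\min\{d_a,d_b\}$. Since $\rho\le\sum_a4^{a+1}P_a$, we obtain

$$\operatorname{tr}\Big(\rho\sum_je_j^2\Big)\le\sum_a4^{a+1}\sum_{b:\,|a-b|\le n}\|P_a\mathbf eP_b\|_F^2\le192(2n+1)\varepsilon\le\frac14,$$

which is (8).

The left side of (8) is convex in $\mathbf u$ and affine in $\rho$, and both variables range over compact convex sets. By the minimax theorem, a single $\mathbf u$ satisfies (8) for all $\rho$. This means that $\|\mathbf z-\mathbf u\|_\cap\le1/2$. We now iterate, as in the proof of the noncommutative Khintchine inequality by Haagerup and Musat [17]. Applying the same statement to $2(\mathbf z-\mathbf u)$, and so on, we get $\mathbf z=\sum_{i\ge0}2^{-i}\mathbf u^{(i)}$ with each $\mathbf u^{(i)}$ being $(\omega/2)$-flat. Hence $\mathbf z$ is $\omega$-flat.

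Finally, a vector $\mathbf z$ of rectangular matrices is the upper right corner of the Hermitian vector with entries $\begin{pmatrix}0&z_j\\z_j^*&0\end{pmatrix}$, which has the same $\|\cdot\|_\cap$-norm. The general case follows. □

*Proof of Theorem 2.* We begin with Part 1). Split a scalar vector $\mathbf w\in\ker A$ into blocks $T_0,T_1,\dots$ of $k$ entries, in decreasing order of modulus. Then $\sum_{l\ge1}\|\mathbf w_{T_l}\|_2\le\|\mathbf w\|_1/\sqrt k$. With $\delta:=\delta_{2k}\le1/2$, the inequality [11, (2)] gives
$$(1-\delta)\|\mathbf w_{T_0}\|_2^2\le\delta\|\mathbf w_{T_0}\|_2\sum_{l\ge1}\|\mathbf w_{T_l}\|_2.$$
Consequently,

$$(9)\qquad\|\mathbf w\|_2\le\kappa\|\mathbf w\|_1,\qquad\text{where }\kappa:=2/\sqrt k .$$

Let $\mathbf v\in M_d^N$ satisfy $A\mathbf v=0$ and $\|\mathbf v\|_1=1$. By the singular value decomposition, $v_j=\sum_{a\in I_j}f_ag_a^*$, with disjoint index sets $I_j$, in such a way that $\rho:=\sum_af_af_a^*$ and $\rho':=\sum_ag_ag_a^*$ both have trace one. Taking inverses on the ranges of $\rho$ and $\rho'$, set
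$$b_j:=\rho^{-1/4}v_j\rho'^{-1/4},\qquad\Gamma_{ij}:=\operatorname{tr}(b_ib_j^*).$$
We have $\sum_{a,a'}|f_{a'}^*\rho^{-1/2}f_a|^2=\operatorname{tr}\rho=1$, and likewise for the $g_a$. The Cauchy–Schwarz inequality then yields

$$\sum_{i,j}|\Gamma_{ij}|\le\sum_{a,a'}|f_{a'}^*\rho^{-1/2}f_a|\;|g_a^*\rho'^{-1/2}g_{a'}|\le1 .$$

The columns $\Gamma_j$ of the Hermitian matrix $\Gamma$ lie in $\ker A$. By (9), $\operatorname{tr}\Gamma\le\sum_j\|\Gamma_j\|_2\le\kappa$. Using (9) again, and then Minkowski's inequality,

$$\|\Gamma\|_F\le\kappa\Big(\sum_j\|\Gamma_j\|_1^2\Big)^{1/2}\le\kappa\sum_i\|\Gamma_i\|_2\le\kappa^2 .$$

By Hölder's inequality, the nuclear norm of $v_j=\rho^{1/4}b_j\rho'^{1/4}$ is at most $\|b_j\|_F=\Gamma_{jj}^{1/2}$. For $\operatorname{card}(S)\le s$, it follows that

$$\|\mathbf v_S\|_1\le\sum_{j\in S}\Gamma_{jj}^{1/2}\le s^{3/4}\|\Gamma\|_F^{1/2}\le s^{3/4}\kappa .$$

This is less than $1/2$ when $k>16s^{3/2}$. The null space property $\|\mathbf v_S\|_1<\|\mathbf v_{\overline S}\|_1$ then holds, and exact recovery follows from the triangle inequality.

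Next, if $\|\mathbf z\|_\cap\le1$, then $\|\rho^{1/4}\mathbf z\rho'^{1/4}\|_F^2=\langle\rho^{1/2}\mathbf z,\mathbf z\rho'^{1/2}\rangle\le1$. Hence $|\langle\mathbf v,\mathbf z\rangle|\le\|\mathbf b\|_F=(\operatorname{tr}\Gamma)^{1/2}$. Both norms on the left of (2) are therefore at most $\sqrt\kappa$. When $k\ge1024s^2$, this proves (2) for vectors with $A\mathbf v=0$, and (1) follows as in the proof of Theorem 1.

We turn to Part 2). The examples play rank-one matrices against orthogonal ones, in the spirit of Gordon and Lewis [15]. Put $\beta:=\delta/3$. There are an integer $K$ and a number $\gamma>0$, depending only on $\delta$, with the following property. For all large $d$, there exist $M=Kd$ vectors $\xi_i\in\mathbb R^d$ such that

$$(10)\qquad\sum_{i=1}^M\xi_i\xi_i^\top=I,\qquad\sum_{i\in T}\xi_i\xi_i^\top\le\frac{\beta^4}2I\quad\text{whenever }\operatorname{card}(T)\le\gamma M .$$

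This is an uncertainty principle of the type studied in [22]. To obtain it, let $G$ be an $M\times d$ standard Gaussian matrix, with $K\ge16$. By [7, Theorem II.13] and a union bound, the following holds with probability tending to one. The least singular value of $G$ is at least $\sqrt M/2$, and every submatrix of at most $\gamma M$ rows has norm at most $\sqrt d+3\sqrt{\gamma M\log(e/\gamma)}$. The rows of $G(G^\top G)^{-1/2}$ then satisfy (10), provided that $K$ is large and $\gamma$ is small.

The $M^2$ matrices $\xi_i\xi_l^\top$ form a Parseval frame of $\mathbb R^{d\times d}$. Let $T$ be a set of at most $\gamma^2M^2$ pairs $(i,l)$. At most $\gamma M$ indices $i$ occur in more than $\gamma M$ of these pairs. Apply (10) in the variable $i$ to these indices, and in the variable $l$ to each of the others. This gives
$$\sum_{(i,l)\in T}(\xi_i^\top Y\xi_l)^2\le\beta^4\|Y\|_F^2\qquad\text{for all }Y\in\mathbb R^{d\times d}.$$
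Let $\boldsymbol\varphi=(\varphi_j)$ list each matrix $\xi_i\xi_l^\top/\sqrt L$ exactly $L$ times. The map $U:Y\mapsto(\langle Y,\varphi_j\rangle)_j$ is an isometry. With $k_0:=L\lfloor\gamma^2M^2\rfloor$, we have

$$(11)\qquad\|U^\top\mathbf w\|_F\le\beta^2\|\mathbf w\|_2\quad\text{for $k_0$-sparse }\mathbf w,\qquad\|\boldsymbol\varphi\|_1\le\sqrt{LM^2}\,\|\boldsymbol\varphi\|_F=K\sqrt L\,d^2 .$$

The second estimate uses that each $\varphi_j$ has rank at most one.

For the first example, let $d$ be the power of two with $d^2\le s<4d^2$, and let $L:=\lfloor d/K^2\rfloor$. Then $k_0\ge cs^{3/2}$ for large $s$. Choose an orthonormal basis $\boldsymbol\psi=(\psi_a)$ of $\mathbb R^{d\times d}$ such that each $\sqrt d\,\psi_a$ is an orthogonal matrix. For $d=2$ one can use signed permutation matrices, and for larger $d$ their tensor products. Identify $\mathbb R^{d\times d}$ with $\mathbb R^{d^2}$ through this basis, and define

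$$A(\mathbf u,\mathbf w):=\big(\mathbf u-\beta^{-1}U^\top\mathbf w,\ \mathbf w-\beta U\mathbf u\big).$$

By (11), $\|A\mathbf z-\mathbf z\|_2\le\beta\|\mathbf z\|_2$ for $k_0$-sparse $\mathbf z$, so $\delta_{k_0}\le2\beta+\beta^2\le\delta$. The vector $(\boldsymbol\psi,\beta\boldsymbol\varphi)$ is annihilated by $A$, because pairing its entries with any $Y\in\mathbb R^{d\times d}$ gives a vector of the form $(\mathbf u,\beta U\mathbf u)$. The $s$-sparse vector $(\boldsymbol\psi,0)$ thus has the same measurements as $(0,-\beta\boldsymbol\varphi)$. It is not a minimizer, since
$$\|\beta\boldsymbol\varphi\|_1\le\beta d^{5/2}<d^{5/2}=\|\boldsymbol\psi\|_1.$$

For the second example, let $d:=\lfloor s/(2K^2)\rfloor$, $L:=1$, and $A:=I-UU^\top$. Then $k_0\ge cs^2$ for large $s$, and $\delta_{k_0}\le\beta^4\le\delta$. Since $A\boldsymbol\varphi=0$, the minimizer associated with $\mathbf x=\boldsymbol\varphi$ is $0$. We have $r(\boldsymbol\varphi)=c(\boldsymbol\varphi)=\sqrt d\,I$, and therefore

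$$\|\boldsymbol\varphi\|_+\ge\frac{\|\boldsymbol\varphi\|_F^2}{\|\boldsymbol\varphi\|_\cap}=d^{3/2}>\frac{Kd^2}{\sqrt s}\ge\frac{\|\boldsymbol\varphi\|_1}{\sqrt s}.$$

Hence (1) fails. □

**Remark.** For large $N$, take in Theorem 1 the largest $s$ for which the bound on $m$ is at most $N/2$. Then $\ker A$ has dimension at least $N/2$. On vectors with $A\mathbf v=0$, the norms $\|\mathbf v\|_1/\sqrt N$ and $\|\mathbf v\|_+$ agree for every $d$ up to a factor $\exp(C(\log\log N)^3)$. We do not obtain a bounded factor, which a matrix version of Kashin's theorem in the sense of [23] would require. We also note that Part 2) of Theorem 2 concerns specially built restricted isometries. It does not decide how many rows a Gaussian matrix needs in order to satisfy (1) for all $d$.
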